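# Manifolds without conjugate points on which every globally defined monotone vector field vanishes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The theory of monotone vector fields on Hadamard manifolds can become empty when nonpositive curvature is weakened to the absence of conjugate points. In every dimension $m\geqslant3$ we construct a closed manifold with a $C^2$-open set of metrics without conjugate points whose universal covers carry no nonzero monotone vector field with full domain. This follows from a lower bound: on these covers, a vector field defined on a ball of a fixed radius violates monotonicity by at least a constant times its norm at the centre. The dimension is optimal, since every complete simply connected surface without conjugate points carries a strongly monotone field. Consequences for convex functions, minimax problems and nonexpansive mappings are given.

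## 1. *Introduction*

Monotonicity can be defined on any Riemannian manifold $M$ whose exponential maps are diffeomorphisms. A multivalued vector field $A$, with domain $\mathcal D(A)=\{x:A(x)\ne\emptyset\}$, is *monotone* if

$$\langle u,\exp_x^{-1}y\rangle+\langle v,\exp_y^{-1}x\rangle\leqslant0\qquad\forall x,y\in\mathcal D(A),\ u\in A(x),\ v\in A(y).\tag{1.1}$$

It is *strongly monotone* if the left-hand side is at most $-c\,\mathrm d^2(x,y)$ for some $c>0$. The notion of monotone vector field goes back to Németh [**16**].

On Hadamard manifolds, Li, López and Martín-Márquez [**15**] characterized the maximal monotone fields with full domain by upper semicontinuity. They proved that such a field has a singularity if it is strongly monotone, and they established the convergence of the proximal point algorithm. The proofs of the first two results [**15**, Theorems 3.7 and 4.3] use the curvature only to know that the exponential maps are diffeomorphisms. This suggests extending the theory to all complete simply connected manifolds without conjugate points. We call such manifolds *straight*. The field $x\mapsto-\exp_x^{-1}p$, which regularizes the proximal step, need not be monotone on a straight manifold, but one might hope to find a substitute.

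The usual nonexistence theorems for convex functions and strictly monotone fields rest on recurrence of the geodesic flow [**4**, **7**, **8**]. They say nothing about straight manifolds, where every geodesic is minimizing. Recently Lam [**14**] and, in all dimensions $m\geqslant3$, Amar [**1**] constructed simple manifolds (compact and simply connected, with strictly convex boundary and no conjugate points) that have no strictly convex foliation; see [**17**] for the background. Such an obstruction concerns strict convexity on a compact set. It leaves room for convex functions and monotone fields that degenerate on that set. As far as we know, no straight manifold was known on which they are all trivial.

We construct such manifolds and prove a quantitative statement. For $U\subseteq\mathcal D(A)$, let $\Delta(A,U)$ be the supremum of the left-hand side of (1.1) over $x,y\in U$, $u\in A(x)$ and $v\in A(y)$. In each dimension $m\geqslant3$ we find a straight manifold $M$ and constants $R,C>0$ such that every multivalued vector field satisfies

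$$\|w\|\leqslant C\,\Delta\big(A,B(x,R)\big)\qquad\text{whenever }B(x,R)\subseteq\mathcal D(A)\text{ and }w\in A(x).\tag{1.2}$$

No continuity, maximality or growth condition is imposed on $A$. In particular, a monotone field with full domain is zero. The manifold $M$ covers a closed manifold, and the property survives $C^2$-small changes of the metric of the quotient. Given $\varepsilon>0$, we can arrange that the sectional curvature is at most $\varepsilon$, and that it equals $-1$ outside a ball occupying a fraction less than $\varepsilon$ of the volume of the quotient.

Section 2 collects the tools. In Section 3 we prove (1.2) on the universal cover of any closed manifold without conjugate points, provided that the cover contains one nondegenerate stationary geodesic net (Theorem 3.6). It is classical that a stationary net excludes strict convexity. The new point is that a nondegenerate net forces approximate singularities, and that these spread along geodesics over the whole manifold.

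Section 4 contains the examples (Theorem 4.6). The idea of inserting a positively curved cap in a hyperbolic manifold is due to Gulliver [**11**], and a general extension theorem of this kind was proved by Chen, Erchenko and Gogolev [**6**]. The existence of a net in the absence of conjugate points is close in subject to [**1**, **14**], and [**1**] cites a text entitled *Geodesic nets in simple manifolds*, which we have not seen. We prove this step in full but claim no priority for it.

Section 5 shows that no example exists in dimension two. The last section applies (1.2) to convex functions, saddle functions, the proximal point algorithm and nonexpansive mappings.

## 2. *Preliminaries*

Manifolds are connected, metrics are smooth, and $B(x,r)$ denotes a closed metric ball. On a straight manifold $M$ each $\exp_x$ is a diffeomorphism, and any two points are joined by a unique geodesic segment $[x,y]$. The maps $(x,y)\mapsto\exp_x^{-1}y$ and $\mathrm d^2$ are smooth, as is the parallel transport $P_{y,x}$ along $[x,y]$. Moreover,

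$$\operatorname{grad}_x\tfrac12\mathrm d^2(x,y)=-\exp_x^{-1}y.$$

A set is *convex* if it contains the segment between any two of its points.

We call $\Delta(A,U)$ the *defect* of $A$ on the nonempty set $U$. It lies in $[0,\infty]$, increases with $U$, and vanishes exactly when $A$ is monotone on $U$. By its definition,

$$\langle u,\exp_x^{-1}y\rangle\leqslant\Delta(A,U)+\|v\|\,\mathrm d(x,y)\qquad\forall x,y\in U,\ u\in A(x),\ v\in A(y).\tag{2.1}$$

The first lemma is the usual argument for local boundedness of monotone operators.

**Lemma 2.1.** *Let $M$ be a straight $m$-manifold and let $x\in M$. There are $t\in(0,\frac14)$ and points $z_1,\dots,z_{2m}$ at distance $1$ from $x$ with the following property. If $x'\in B(x,t)$ and $z_i'\in B(z_i,t)$ belong to $U\subseteq\mathcal D(A)$, and if $w\in A(x')$ and $v_i\in A(z_i')$, then*

$$\|w\|\leqslant2\sqrt m\,\big(\Delta(A,U)+2\max_i\|v_i\|\big).$$

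*Proof.* Let the $z_i$ be the points $\exp_x(\pm e_j)$, where $(e_j)$ is an orthonormal basis. For small $t$, continuity gives $\max_i\langle w,\exp_{x'}^{-1}z_i'\rangle\geqslant\|w\|/(2\sqrt m)$ for all $w\in T_{x'}M$. Now apply (2.1). □

**Lemma 2.2.** *Let $G$ and $W$ be continuous vector fields on a closed ball $B$ of a straight manifold. Suppose that, on $\partial B$, we have $\|G\|\geqslant c>0$, the degree of $G$ is nonzero, and $\langle G,W\rangle\geqslant-\sigma$ with $\sigma\geqslant0$. Then $\min_B\|W\|\leqslant\sigma/c$.*

*Proof.* We may assume that $W$ has no zero in $B$, so that its degree on $\partial B$ is zero. The linear homotopy from $G$ to $W$ must then vanish at some $q\in\partial B$. Thus $W(q)$ is a negative multiple of $G(q)$, and $c\|W(q)\|\leqslant-\langle G(q),W(q)\rangle\leqslant\sigma$. □

A metric on a closed manifold is called *Anosov* if its geodesic flow is an Anosov flow. We shall use the following known results.

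**Proposition 2.3.**

(i) (Eberlein [**9**]) *A metric without conjugate points on a closed manifold is Anosov if no nonzero normal Jacobi field is bounded on $\mathbb R$.*

(ii) (Klingenberg [**13**]) *An Anosov metric has no conjugate points.*

(iii) (Stability of hyperbolicity; see [**12**]) *The Anosov metrics on a closed manifold form a $C^2$-open set.*

(iv) (Borel [**5**] and residual finiteness) *Closed hyperbolic manifolds exist in every dimension $m\geqslant2$, and each has finite covers of arbitrarily large injectivity radius.*

Finally, consider a metric $e^{2\varphi}|dx|^2$ on an open subset of $\mathbb R^m$. The symbols $\nabla$, $D^2$, $|\cdot|$ and the dot product refer to the Euclidean metric. The unit speed geodesics are the solutions of

$$x'=e^{-\varphi}\theta,\qquad\theta'=e^{-\varphi}\big(\nabla\varphi-(\nabla\varphi\cdot\theta)\theta\big),\qquad|\theta|=1.\tag{2.2}$$

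The plane spanned by Euclidean orthonormal vectors $\theta_1,\theta_2$ has sectional curvature

$$K_\varphi=-e^{-2\varphi}\big(D^2\varphi(\theta_1,\theta_1)+D^2\varphi(\theta_2,\theta_2)+|(\nabla\varphi)^\perp|^2\big),\tag{2.3}$$

where $\perp$ denotes the component orthogonal to the plane.

## 3. *A lower bound for the defect of a vector field*

In this section $M$ is a straight manifold of dimension $m\geqslant2$.

**Definition 3.1.** A *net* consists of a connected graph on $\{1,\dots,n\}$, $n\geqslant2$, with edge set $E$, and a point $p=(p_1,\dots,p_n)\in M^n$ with distinct coordinates. It is *stationary* if $p$ is a critical point of

$$\mathcal L(q)=\sum_{ij\in E}\mathrm d(q_i,q_j).$$

Equivalently, the unit vectors pointing from each $p_i$ to its neighbours have sum zero. A stationary net is *nondegenerate* if the Hessian of $\mathcal L$ at $p$ is nondegenerate.

**Definition 3.2.** A point $z\in M$ is *controlled* if, for each $t>0$, there are a compact set $U\supseteq B(z,t)$ and a constant $C$ such that every continuous vector field $W$ on $U$ satisfies

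$$\min_{B(z,t)}\|W\|\leqslant C\,\Delta(W,U).$$

Since $U$ may always be enlarged, it suffices to check this for small $t$. The set of controlled points is invariant under isometries.

**Lemma 3.3.** *The vertices of a nondegenerate stationary net are controlled.*

*Proof.* Let $B$ be the ball of radius $t$ about $p$ in the straight manifold $M^n$. For small $t$, the distances $\mathrm d(q_i,q_j)$, $i\neq j$, are bounded away from zero on $B$, and $G=\operatorname{grad}\mathcal L$ has no zero on $\partial B$ and has degree $\pm1$ there.

Put $U=\bigcup_iB(p_i,t)$. Given a continuous field $W$ on $U$, define $\widetilde W(q)=(W(q_1),\dots,W(q_n))$ on $B$. Then

$$\langle G,\widetilde W\rangle(q)=-\sum_{ij\in E}\frac{\langle W(q_i),\exp_{q_i}^{-1}q_j\rangle+\langle W(q_j),\exp_{q_j}^{-1}q_i\rangle}{\mathrm d(q_i,q_j)}\geqslant-C'\Delta(W,U),$$

with $C'$ independent of $W$. Lemma 2.2 gives $q\in B$ with $\|\widetilde W(q)\|\leqslant C\Delta(W,U)$, again with $C$ independent of $W$. Since $q_i\in B(p_i,t)$ for every $i$, the lemma follows. □

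**Lemma 3.4.** *The set of controlled points is convex.*

*Proof.* Let $x\ne y$ be controlled, let $\gamma:[0,1]\to M$ be the geodesic joining them, and let $z=\gamma(\tau)$ with $0<\tau<1$. For $x',y'\in M$ put

$$F_{x',y'}(q)=\frac{\mathrm d^2(q,x')}{2\tau}+\frac{\mathrm d^2(q,y')}{2(1-\tau)}.$$

The number $F_{x,y}(q)$ is the energy of the broken geodesic that visits $x,q,y$ at the times $0,\tau,1$. Hence $z$ is a critical point of $F_{x,y}$, and the Hessian there is the index form of $\gamma$ on broken Jacobi fields vanishing at both ends. It is positive definite because there are no conjugate points.

Thus, for small $t$, the field $\operatorname{grad}F_{x,y}$ has degree $1$ on $\partial B(z,t)$, and its norm there is at least some $2c>0$. Choose $s>0$ so that $\operatorname{grad}F_{x',y'}$ differs from it by at most $c$ on this sphere whenever $x'\in B(x,s)$ and $y'\in B(y,s)$. All these gradients have degree $1$ and norm at least $c$ on the sphere.

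Since $x$ and $y$ are controlled, there are a compact set $U\supseteq B(x,s)\cup B(y,s)\cup B(z,t)$ and a constant $C'$ with the following property. For every continuous $W$ on $U$, some $x'\in B(x,s)$ and $y'\in B(y,s)$ satisfy $\|W(x')\|,\|W(y')\|\leqslant C'\Delta(W,U)$. By (2.1), on $B(z,t)$ we have

$$\langle\operatorname{grad}F_{x',y'},W\rangle\geqslant-\frac{1+C'\operatorname{diam}U}{\tau(1-\tau)}\,\Delta(W,U).$$

Lemma 2.2 now shows that $z$ is controlled. □

**Lemma 3.5.** *Suppose that $M$ is the universal Riemannian cover of a closed manifold $N$. Then every nonempty convex set $Z\subseteq M$ that is invariant under the deck transformations equals $M$.*

*Proof.* Lift a triangulation of $N$ to $M$. The deck group permutes the simplices freely, and $Z$ is contractible along geodesics. We can therefore construct a continuous equivariant map $\Phi:M\to Z$, one skeleton at a time.

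The geodesic homotopy from $\Phi$ to the identity of $M$ is equivariant. Hence $\Phi$ induces a map $N\to N$ homotopic to the identity. This map has degree one modulo $2$, so it is onto. Since $\Phi(M)$ is invariant, $\Phi(M)=M$. □

**Theorem 3.6.** *Let $M$ be the universal cover of a closed Riemannian manifold without conjugate points. If $M$ contains a nondegenerate stationary net, then there are $R,C>0$ such that (1.2) holds for every multivalued vector field $A$. In particular, if $A$ is monotone and $B(x,R)\subseteq\mathcal D(A)$, then $A(x)=\{0\}$.*

*Proof.* By Lemmas 3.3–3.5, every point is controlled. Fix $x\in M$, take $t$ and $z_1,\dots,z_{2m}$ from Lemma 2.1, and apply Definition 3.2 to each $z_i$ with this $t$. We obtain a compact set $U_x\supseteq B(x,t)$ and a constant $C_x$ such that $\|W\|\leqslant C_x\Delta(W,U_x)$ on $B(x,t)$, for every continuous $W$ on $U_x$.

Finitely many such balls cover a compact fundamental set. Using the deck transformations, we find $R_0,C>0$ such that

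$$\|W(x)\|\leqslant C\,\Delta\big(W,B(x,R_0)\big)\tag{3.1}$$

for every $x\in M$ and every continuous field $W$ on $B(x,R_0)$.

Put $R=R_0+2$. Let $B(x,R)\subseteq\mathcal D(A)$ and $w\in A(x)$. We may suppose that $\sigma=\Delta(A,B(x,R))$ is finite. By Lemma 2.1 and compactness, $A$ is bounded on $B(x,R_0)$.

For $h>0$ choose finitely many points $y_k\in B(x,R_0)$ and vectors $w_k\in A(y_k)$, with $(y_0,w_0)=(x,w)$, together with a continuous partition of unity $(\chi_k)$ on $B(x,R_0)$ such that $\operatorname{supp}\chi_k\subseteq B(y_k,h)$ and $\chi_0(x)=1$. The field

$$W_h(y)=\sum_k\chi_k(y)P_{y,y_k}w_k$$

is continuous, and $W_h(x)=w$. The left-hand side of (1.1) for $W_h$ at the points $y,z$ is

$$\sum_{k,l}\chi_k(y)\chi_l(z)\Big[\langle P_{y,y_k}w_k,\exp_y^{-1}z\rangle+\langle P_{z,y_l}w_l,\exp_z^{-1}y\rangle\Big].$$

The bracket is at most $\sigma$ when $(y,z)=(y_k,y_l)$. The $w_k$ are bounded independently of $h$, so uniform continuity gives $\Delta(W_h,B(x,R_0))\leqslant\sigma+o(1)$ as $h\to0$. By (3.1), $\|w\|\leqslant C\sigma$. □

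## 4. *Construction of the manifolds*

Fix $m\geqslant3$. Let $\mathbb B$ be the closed unit ball of $\mathbb R^m$, and put

$$\Sigma=\partial\mathbb B,\qquad\rho(x)=1-|x|^2,\qquad b(x,\theta)=x\cdot\theta.$$

Let $p_1,\dots,p_4$ be the vertices of a regular tetrahedron inscribed in a great two-sphere of $\Sigma$. Let $\Gamma\subset\Sigma$ be the union of the six shortest arcs joining them. Each arc has length $\arccos(-\frac13)<2\pi/3$, and the three unit tangent vectors at each vertex have sum zero.

We start from the Gaussian metric $e^{\rho}|dx|^2$. Let $X_0$ be the vector field on $\mathbb R^m\times S^{m-1}$ defined by (2.2) with $\varphi=\rho/2$. The set $Z=\{\rho=0,\ b=0\}$ is the unit tangent bundle of $\Sigma$. It is invariant under $X_0$, which generates on it the great circle flow $x'=\theta$, $\theta'=-x$.

**Lemma 4.1.** *There are a smooth function $\omega>0$ on $\mathbb R^m\times S^{m-1}$ and a bounded smooth function $\Psi\geqslant0$ on $\mathbb R^m$, vanishing on $\Gamma$, such that*

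$$X_0^2\omega+2\omega-2\Psi<0\quad\text{on }Z.\tag{4.1}$$

*Proof.* Let $Z_\Gamma=\{(x,\theta)\in Z:x\in\Gamma\}$, and consider an oriented great circle $c$, regarded as an orbit in $Z$. No two edges of $\Gamma$ lie on the same great circle. Hence $c$ meets $\Gamma$ in at most one edge and finitely many further points.

Near each component of this intersection put $\omega_c(s)=\cos\frac32(s-s_0)$, where $s$ is arc length and $s_0$ is the midpoint of the component. This function is positive there and satisfies $\omega_c''+2\omega_c<0$. Extend it to a positive smooth function on $c$, and then on $Z$.

The subset of $Z_\Gamma$ on which $X_0^2\omega_c+2\omega_c\geqslant0$ is compact and misses $c$. Since the flow on $Z$ is a circle action, this subset also misses an invariant open neighbourhood $O_c$ of $c$.

Choose a finite cover of $Z$ by such neighbourhoods and a subordinate smooth partition of unity $(\chi_c)$. After averaging over the circle action, $X_0\chi_c=0$. The positive function $\omega=\sum\chi_c\omega_c$ then satisfies $X_0^2\omega+2\omega<0$ on $Z_\Gamma$. Extend it to a positive smooth function on $\mathbb R^m\times S^{m-1}$. For $\Psi$, take a sufficiently large multiple of a bounded nonnegative smooth function whose zero set is $\Gamma$. □

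**Lemma 4.2.** *There is a smooth function $\psi:\mathbb R^m\to[0,1]$, vanishing on $\Gamma$, with the following property. Put $\alpha=\frac12\rho(1-\psi)$, and let $X$ be the vector field (2.2) for $\varphi=\alpha$. Then there are $a>0$, a smooth function $k>0$ on $\mathbb R^m$ with $k\geqslant2$ on $\Sigma$, and a smooth function $u$ on $\mathbb R^m\times S^{m-1}$ such that, over $\mathbb B$,*

$$K_\alpha\leqslant k,\qquad u>0,\qquad X^2u+(k+2a)u\leqslant0.\tag{4.2}$$

*Proof.* For $\eta\in[0,1]$ let $\alpha_\eta=\frac12\rho(1-\eta\Psi)$, and let $X_\eta$ be the corresponding vector field. By (2.3), $K_{\alpha_0}=e^{-\rho}(2-|x^\perp|^2)$. Hence there is $C_0>0$ such that

$$K_{\alpha_\eta}\leqslant k_\eta:=2e^{-\rho}+C_0\eta\quad\text{on }\mathbb B.$$

Define

$$u_\eta=\rho+\tfrac14\rho^2+\eta\omega,\qquad Q_\eta=X_\eta^2u_\eta+k_\eta u_\eta.$$

From (2.2) we obtain

$$X_0\rho=-2be^{-\rho/2},\qquad X_0b=e^{-\rho/2}(\rho+b^2),\qquad X_0^2\rho=-e^{-\rho}(2\rho+4b^2).$$

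Therefore

$$Q_0=-e^{-\rho}\big(\tfrac12\rho^2+2(1+\rho)b^2\big).$$

On $\mathbb B\times S^{m-1}$ this function is nonpositive and vanishes exactly on $Z$.

At points of $\Sigma$ we have $\alpha_\eta=0$ and $\nabla\alpha_\eta=-(1-\eta\Psi)x$. On $Z$ it follows that $X_\eta\rho=0$ and $X_\eta^2\rho=-2(1+x\cdot\nabla\alpha_\eta)=-2\eta\Psi$. By (4.1),

$$\partial_\eta Q_\eta\big|_{\eta=0}=-2\Psi+X_0^2\omega+2\omega<0\quad\text{on }Z.$$

Thus $\partial_\eta Q_\eta<0$ on a fixed neighbourhood of $Z$ for all small $\eta$. On the rest of $\mathbb B\times S^{m-1}$, the function $Q_0$ is bounded above by a negative constant. Consequently $Q_\eta<0$ on $\mathbb B\times S^{m-1}$ for all small $\eta>0$.

Fix such an $\eta$ with $\eta\Psi\leqslant1$, and take $\psi=\eta\Psi$, $k=k_\eta$ and $u=u_\eta$. The constant $a$ exists by compactness. □

Along $\Gamma$ we have $\alpha=0$ and $\nabla\alpha=-x$, so the edges of $\Gamma$ are geodesics of $e^{2\alpha}|dx|^2$. With extrema taken over $\mathbb B\times S^{m-1}$, put

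$$C_1=1+\max\frac{|Xu|}{u},\qquad L_0=\frac{\max|Xu|}{a\min u},\qquad K_+=a+\max k.$$

Since $X^2u\leqslant-2a\min u$, every geodesic segment of this metric contained in $\mathbb B$ has length at most $L_0$.

We next attach a hyperbolic exterior. For $\Lambda>0$ put

$$\beta=-\log(1+\Lambda\rho)\quad\text{on }\Omega=\{\rho>-1/\Lambda\},\qquad\kappa^2=4\Lambda(\Lambda+1).$$

The metric $e^{2\beta}|dx|^2$ is the Poincaré metric of curvature $-\kappa^2$ on the ball $\Omega$. The function $h=\beta-\alpha$ satisfies $h\leqslant0$ on $\mathbb B$ and $h\geqslant\beta>0$ on $\Omega\setminus\mathbb B$.

Fix a smooth convex function $\zeta$ with $\zeta(t)=0$ for $t\leqslant1$ and $\zeta(t)=t-2$ for $t\geqslant3$. For $\delta>0$ define

$$\varphi_\delta=\alpha+\delta\zeta(h/\delta),\qquad g_\delta=e^{2\varphi_\delta}|dx|^2,\qquad\mathbb B_\delta=\{\beta\leqslant3\delta\}.$$

The concentric balls $\mathbb B_\delta$ shrink to $\mathbb B$ as $\delta\to0$. Near $\mathbb B$ we have $\varphi_\delta=\alpha$. Outside $\mathbb B_\delta$ we have $\varphi_\delta=\beta-2\delta$, so the curvature there is $-\kappa^2e^{4\delta}$. Let $\overline K_\delta(x)$ be the largest sectional curvature of $g_\delta$ at $x$.

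The constants $a$, $C_1$, $L_0$ and $K_+$ do not depend on $\Lambda$. This will allow us to choose $\Lambda$ large.

**Lemma 4.3.** *Fix $\Lambda>0$. The following assertions hold for all sufficiently small $\delta>0$.*

(i) *On $\mathbb B_\delta$ we have $\overline K_\delta\leqslant k+a/2<K_+$.*

(ii) *Every unit speed $g_\delta$-geodesic $\gamma:[0,\ell]\to\mathbb B_\delta$ has $\ell<L_0+1$, and there is a smooth function $V$ on $[0,\ell]$ with*

$$|V|\leqslant C_1,\qquad V'+V^2+\overline K_\delta(\gamma)+a\leqslant0.\tag{4.3}$$

*Proof.* (i) Put $\mu=\zeta'(h/\delta)\in[0,1]$. Then

$$\nabla\varphi_\delta=(1-\mu)\nabla\alpha+\mu\nabla\beta,\qquad D^2\varphi_\delta\geqslant(1-\mu)D^2\alpha+\mu D^2\beta.$$

By (2.3), for every plane,

$$e^{2\varphi_\delta}K_{\varphi_\delta}\leqslant(1-\mu)e^{2\alpha}K_\alpha-\mu e^{2\beta}\kappa^2+\mu(1-\mu)|\nabla h|^2.$$

On $\Sigma$ we have $\alpha=\beta=0$ and $\nabla h=(2\Lambda+1-\psi)x$, so $|\nabla h|^2\leqslant\kappa^2+1$. For every value of $\mu\in[0,1]$, the right-hand side at a point of $\Sigma$ is therefore at most $(1-\mu)k+\mu\leqslant k$.

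The shell $\mathbb B_\delta\setminus\mathbb B$ shrinks to $\Sigma$, and $\varphi_\delta$ tends to zero uniformly on it. Uniform continuity gives (i) on the shell, and (4.2) gives it on $\mathbb B$.

(ii) Suppose that the assertion fails for numbers $\delta_j\to0$ and geodesics $(x_j,\theta_j)$ of lengths $\ell_j$. By truncating, we may assume that $\ell_j\leqslant L_0+1$. The functions $\varphi_\delta$ and $\nabla\varphi_\delta$ are bounded on $\mathbb B_\delta$, uniformly for small $\delta$. Hence the curves $(x_j,\theta_j)$ are uniformly Lipschitz.

Put $\mu_j=\zeta'(h(x_j)/\delta_j)$, and extend $x_j,\theta_j,\mu_j$ as constants beyond $\ell_j$. Along a subsequence, $\ell_j\to\ell$, $(x_j,\theta_j)\to(x,\theta)$ uniformly, and $\mu_j\to\mu\geqslant0$ weakly-$*$ in $L^\infty$. The curve $x$ lies in $\mathbb B$. Passing to the limit in the integral form of (2.2), we get

$$x'=e^{-\alpha}\theta,\qquad\theta'=e^{-\alpha}\big(\xi-(\xi\cdot\theta)\theta\big),\qquad\xi=\nabla\alpha+\mu\nabla h,$$

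almost everywhere on $[0,\ell]$.

We claim that $\mu=0$ almost everywhere on $[0,\ell]$. This is clear where $|x|<1$, because $\mu_j$ vanishes whenever $x_j\in\mathbb B$. For the set $\{|x|=1\}$, recall that the derivative of a Lipschitz function vanishes almost everywhere on each of its level sets. Applying this first to $\rho(x)$ and then to $b(x,\theta)$, we obtain $b=0$ and $b'=0$ almost everywhere on $\{|x|=1\}$. At such times

$$0=b'=1+x\cdot\xi=\psi+\mu(2\Lambda+1-\psi),$$

which forces $\mu=0$.

Thus $x$ is a geodesic of $e^{2\alpha}|dx|^2$ in $\mathbb B$. Hence $\ell\leqslant L_0$, and $\ell_j<L_0+1$ for large $j$. Continue $(x,\theta)$ slightly beyond $\ell$ as a geodesic of this metric, and put $V=(Xu/u)(x,\theta)$. By (4.2), on a slightly longer interval we have

$$|V|\leqslant C_1,\qquad V'+V^2=\frac{X^2u}{u}\leqslant-k(x)-\tfrac74a.$$

For large $j$, part (i) gives $\overline K_{\delta_j}(x_j)\leqslant k(x)+\frac34a$ on $[0,\ell_j]$. So $V$ satisfies (4.3) along $x_j$, a contradiction. □

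Now choose $\Lambda$ so large that

$$\kappa^2\geqslant a+C_1(C_1+1),\tag{4.4}$$

and then choose $\delta$ as in Lemma 4.3. Let $r_0$ be the radius of $\mathbb B_\delta$ in the hyperbolic metric $e^{2(\beta-2\delta)}|dx|^2$. Let $N$ be a closed $m$-manifold of constant curvature $-\kappa^2e^{4\delta}$ with injectivity radius greater than $r_0+2$. Replace the metric on one ball of radius $r_0$ by $g_\delta$. This gives a smooth metric $g$ on $N$, conformal to the original one.

**Proposition 4.4.** *The metric $g$ is Anosov and has no conjugate points. A lift of $\Gamma$ is a stationary net in the universal cover $M$.*

*Proof.* The lifted balls are convex in the hyperbolic metric, and their mutual distances exceed $2$. A geodesic that leaves one of them follows a hyperbolic geodesic until it meets a different one. By Lemma 4.3, a unit speed geodesic $\gamma:\mathbb R\to M$ therefore meets these balls in compact time intervals, possibly points, separated by gaps longer than $2$.

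Let $Y$ be a continuous, piecewise smooth, compactly supported normal field along $\gamma$. Put $z=\|Y\|$, and let $\overline K$ be the largest sectional curvature at the points of $\gamma$. The index form satisfies

$$I(Y,Y)\geqslant\int(z'^2-\overline Kz^2).$$

On an interval $[s_0,s_1]$ spent in a ball, (4.3) gives

$$\int_{s_0}^{s_1}\big(z'^2-(\overline K+a)z^2\big)\geqslant\int_{s_0}^{s_1}\big((z'-Vz)^2+(Vz^2)'\big)\geqslant-C_1\big(z(s_0)^2+z(s_1)^2\big).$$

In the gaps $\overline K\leqslant-\kappa^2$, so the integrand on the left is nonnegative there. Also $z(s_1)^2\leqslant\int_{s_1}^{s_1+1}(z^2+2|zz'|)$. Together with (4.4), this yields

$$C_1z(s_1)^2\leqslant\int_{s_1}^{s_1+1}\big(z'^2+C_1(C_1+1)z^2\big)\leqslant\int_{s_1}^{s_1+1}\big(z'^2-(\overline K+a)z^2\big).$$

The same estimate holds for $z(s_0)$ on $[s_0-1,s_0]$. All these unit intervals are disjoint. Adding the inequalities, we obtain

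$$I(Y,Y)\geqslant a\int\|Y\|^2.\tag{4.5}$$

A Jacobi field vanishing at two times is normal. Its restriction to the interval between them, extended by zero, has $I(Y,Y)=0$. Hence (4.5) excludes conjugate points.

Let $J$ be a bounded normal Jacobi field. Take a compactly supported smooth function $\chi$ equal to $1$ on $[-1,1]$, and put $\chi_T(s)=\chi(s/T)$. Then

$$a\int_{-T}^{T}\|J\|^2\leqslant I(\chi_TJ,\chi_TJ)=\int(\chi_T')^2\|J\|^2=O(1/T).$$

Thus $J=0$, and $g$ is Anosov by Proposition 2.3(i).

Finally, the edges of a lift of $\Gamma$ are geodesics, so they are the segments joining its vertices. Their unit tangent vectors have sum zero at each vertex. □

We remove the degeneracy of this net by a conformal perturbation of the kind used in bumpy metric theorems (compare [**18**]).

**Lemma 4.5.** *There are metrics conformal to $g$, arbitrarily $C^\infty$-close to $g$ and equal to $g$ outside the inserted ball, for which the lift of $\Gamma$ is a nondegenerate stationary net.*

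*Proof.* Around the midpoints of the six edges take small disjoint balls, each lying in the inserted ball and meeting only one edge. On the ball belonging to the edge $ij$, let $f$ be the squared distance to that edge multiplied by a cutoff $\chi_{ij}\geqslant0$ that equals $1$ near the midpoint. Put $f=0$ elsewhere on $N$, and let $g^s=e^{2sf}g$.

For small $s$ these metrics have no conjugate points, by Proposition 2.3. Since $f$ and $df$ vanish on $\Gamma$, the net $p=(p_1,\dots,p_4)$ remains stationary. The length function $\mathcal L_s(q)$ is smooth in $(s,q)$ near $(0,p)$, and the first variation formula gives

$$\partial_s\mathcal L_s(q)\big|_{s=0}=\sum_{i<j}\int_{[q_i,q_j]}f.$$

Using again that $f$ and $df$ vanish on $\Gamma$, we see that the Hessian of $\mathcal L_s$ at $p$ is $H_s=H_0+sS+O(s^2)$, where

$$S(\xi,\xi)=2\sum_{i<j}\int_{[p_i,p_j]}\chi_{ij}\|J_{ij}^\perp\|^2.$$

Here $J_{ij}^\perp$ is the normal part of the Jacobi field with end values $\xi_i$ and $\xi_j$.

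If $S(\xi,\xi)=0$, then each $J_{ij}^\perp$ vanishes on an interval, and hence identically. Each $\xi_i$ is then tangent to three different lines, so $\xi=0$. Thus $S$ is positive definite. For small $s>0$, the zero eigenvalues of $H_0$ become positive and the other eigenvalues remain nonzero. □

**Theorem 4.6.** *Let $m\geqslant3$, let $\varepsilon>0$, and let $N_0$ be a closed $m$-manifold of constant curvature $-1$. There are a finite cover $N$ of $N_0$ and a smooth metric $g$ on $N$, conformal to the hyperbolic metric, with the following properties.*

(i) *The sectional curvature of $g$ is at most $\varepsilon$. Moreover, $g$ equals the hyperbolic metric outside an embedded ball of $g$-volume less than $\varepsilon\operatorname{vol}(N,g)$.*

(ii) *Every smooth metric $g'$ in some $C^2$-neighbourhood of $g$ is Anosov and has no conjugate points. Its universal cover $M$ satisfies (1.2), with constants that may depend on $g'$. In particular, the only monotone vector field with domain $M$ is the zero field.*

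*Proof.* Choose $\Lambda$ so that (4.4) holds and $\kappa^2\geqslant K_+/\varepsilon$, and then choose $\delta$. Rescale $N_0$ to curvature $-\kappa^2e^{4\delta}$. By Proposition 2.3(iv), it has a finite cover $N$ with injectivity radius greater than $r_0+2$ and with volume as large as we wish. Apply Proposition 4.4 and Lemma 4.5, keeping the metric Anosov and its curvature below $K_+$. Multiplying the resulting metric by $\kappa^2e^{4\delta}$, we obtain a metric $g$ satisfying (i).

A metric $g'$ that is sufficiently $C^2$-close to $g$ is Anosov and has no conjugate points, by Proposition 2.3. On compact sets of the universal cover, its exponential map and the inverse of that map are $C^1$-close to those of $g$. The differential of its length function is therefore $C^1$-close, near $p$, to that for $g$. By the inverse function theorem, the nondegenerate critical point persists. Theorem 3.6 now gives (ii). □

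## 5. *The two-dimensional case*

A compact nontrapping surface with strictly convex boundary carries a strictly convex function, by a curve shortening argument [**3**; **17**, Lemma 2.2]. Convex sets on complete surfaces were studied by Bangert [**2**]. The global statement needed here may be known to specialists, and we give an elementary proof.

Let $M$ be a straight surface. A complete geodesic bounds two open *half-planes*, which are the images of Euclidean half-planes under the exponential map at any of its points. They are convex, because distinct geodesics meet at most once and transversally.

**Lemma 5.1.** *For each compact $K\subset M$ there is a compact set $K^*$ such that every $x\notin K^*$ lies on the boundary of an open half-plane containing $K$. One may take $\emptyset^*=\emptyset$.*

*Proof.* For $p,q,r\in M$, let $T(p,q,r)$ be the compact set $\bigcup_{y\in[q,r]}[p,y]$. We claim that

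$$0\in\operatorname{conv}\{\exp_x^{-1}p,\exp_x^{-1}q,\exp_x^{-1}r\}\ \Longrightarrow\ x\in T(p,q,r).\tag{5.1}$$

This is clear if $x=p$ or $x\in[q,r]$. Otherwise $q$ and $r$, and hence $[q,r]$, lie in an open half-plane with $x$ on its boundary, and $-\exp_x^{-1}p$ belongs to the cone spanned by $\exp_x^{-1}q$ and $\exp_x^{-1}r$. By continuity, the ray from $x$ in this direction meets $[q,r]$. This proves (5.1).

By (5.1), every point has a neighbourhood contained in some $T(p,q,r)$. Hence there is a finite set $S$ such that every convex set containing $S$ contains $K$. Let $K^*$ be the union of the sets $T(p,q,r)$ with $p,q,r\in S$.

If $x\notin K^*$, then (5.1) and Carathéodory's theorem give $0\notin\operatorname{conv}\exp_x^{-1}S$. Thus $S$, and with it $K$, lies in an open half-plane with $x$ on its boundary. □

**Lemma 5.2.** *Let $K\subseteq D$ be compact sets and let $x\in D\setminus K^*$. There is a smooth function $f$ on $M$ that vanishes near $K$ and satisfies $\operatorname{Hess}f\geqslant0$ on $D$ and $\operatorname{Hess}f>0$ at $x$.*

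*Proof.* Let $\gamma$ be a complete geodesic through $x$ with $K$ strictly on one side. Choose $q\in\gamma\setminus D^*$. Then $D$ lies in an open half-plane with $q$ on its boundary. In polar coordinates about $q$, the metric of this half-plane is $dr^2+J^2d\vartheta^2$, with $J>0$. We orient $\vartheta$ so that $\vartheta<\vartheta(x)$ on $K$.

Put

$$v(r,\vartheta)=\int_1^r\frac{s\,ds}{J(s,\vartheta)^2},\qquad F=\vartheta+\epsilon v.$$

For small $\epsilon>0$ we have $dF\ne0$ on $D$ and $F<F(x)$ on $K$. The kernel of $dF$ is spanned by $\xi=(1+\epsilon v_\vartheta)\partial_r-\epsilon v_r\partial_\vartheta$. Since $\operatorname{Hess}\vartheta(\partial_r,\partial_r)=0$ and $\operatorname{Hess}\vartheta(\partial_r,\partial_\vartheta)=-J_r/J$, we get, uniformly on $D$,

$$\operatorname{Hess}F(\xi,\xi)=\epsilon\Big(v_{rr}+2\frac{J_r}{J}v_r\Big)+O(\epsilon^2)=\frac{\epsilon}{J^2}+O(\epsilon^2).$$

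Fix $\epsilon$ so small that this is positive on $D$. For large $n$, the form $\operatorname{Hess}e^{nF}=ne^{nF}(\operatorname{Hess}F+n\,dF^2)$ is then positive definite on $D$.

Choose $c<e^{nF(x)}$ with $e^{nF}<c$ on $K$. Compose $e^{nF}$ with a smooth convex function that vanishes on $(-\infty,c]$ and has positive derivative on $(c,\infty)$. Finally, multiply by a cutoff that is supported in the half-plane and equals $1$ near $D$. □

**Theorem 5.3.** *Every straight surface $(M,g)$ carries a smooth function $f$ with $\operatorname{Hess}f\geqslant g$, and hence a smooth strongly monotone vector field with full domain. Consequently, straight manifolds of dimension $m\geqslant1$ on which every monotone field with full domain vanishes exist if and only if $m\geqslant3$.*

*Proof.* Choose a compact exhaustion with $K_0=K_1=\emptyset$ and $K_j\cup K_j^*\subseteq\operatorname{int}K_{j+1}$. By Lemma 5.2 and compactness, there are smooth functions $f_j$, $j\geqslant0$, such that

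$$f_j=0\ \text{ near }K_j,\qquad\operatorname{Hess}f_j\geqslant0\ \text{ on }K_{j+2},\qquad\operatorname{Hess}f_j>0\ \text{ on }K_{j+2}\setminus\operatorname{int}K_{j+1}.$$

Choose $c_j>0$ successively so that $\sum_{i\leqslant j}c_if_i$ has Hessian at least $g$ on $K_{j+2}$. The sum $f=\sum_jc_jf_j$ is locally finite and satisfies $\operatorname{Hess}f\geqslant g$. Integration along segments shows that $\operatorname{grad}f$ is strongly monotone.

The last assertion follows from this and Theorem 4.6, the case $m=1$ being trivial. □

## 6. *Applications*

Throughout this section, $M$ satisfies the hypotheses of Theorem 3.6, and $R$ and $C$ are the constants of that theorem. The universal covers in Theorem 4.6 are examples.

### 6.1. *Convex functions and minimax problems*

**Corollary 6.1.**

(i) *Every convex function $f:M\to\mathbb R$ is constant. Hence a real-valued concave–convex function on a product with a factor $M$ does not depend on that factor.*

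(ii) *If $A$ is monotone with $\mathcal D(A)=M$, then every proximal sequence, defined by $0\in A(x_{n+1})-\lambda_n\exp_{x_{n+1}}^{-1}x_n$ with $\lambda_n>0$, is constant.*

(iii) *Let $\mathcal D(A)=M$ and $\sigma\geqslant0$. If the left-hand side of (1.1) is always at most $\sigma\,\mathrm d^2(x,y)$, then all values of $A$ have norm at most $4CR^2\sigma$. In particular, a smooth function with $\operatorname{Hess}f\geqslant-\sigma g$ on $M$ is Lipschitz with constant $4CR^2\sigma$.*

*Proof.* A finite convex function is locally Lipschitz [**10**], and so is differentiable almost everywhere. Its gradients are subgradients, and so are their limits. Thus the monotone field $\partial f$ has full domain. By Theorem 3.6, $\partial f(x)=\{0\}$ for all $x$, so every point minimizes $f$. This proves (i).

Assertion (ii) holds because $A$ is the zero field. Assertion (iii) follows from (1.2), since $\Delta(A,B(x,R))\leqslant4R^2\sigma$. □

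By (iii), the regularizing field $x\mapsto-\exp_x^{-1}p$ has no unbounded substitute on $M$, even if monotonicity is relaxed to a one-sided Lipschitz condition.

### 6.2. *Nonexpansive mappings*

On a Hadamard manifold, the resolvents of the distance to a point are nontrivial nonexpansive mappings that converge uniformly to the identity. On $M$ the identity is isolated.

**Theorem 6.2.** *There is $\tau_0>0$ such that every nonexpansive mapping $T:M\to M$ with $\sup_x\mathrm d(x,Tx)<\tau_0$ is the identity.*

*Proof.* Suppose that $\tau=\sup_x\mathrm d(x,Tx)\leqslant1$, and put $A(x)=-\exp_x^{-1}Tx$. For $y,z\in B(x,R)$ and $s\in[0,1]$ define

$$\phi(s)=\tfrac12\mathrm d^2\big(\exp_y(-sA(y)),\exp_z(-sA(z))\big).$$

Since $M$ has a compact quotient, the Hessian of $\frac12\mathrm d^2$ on $M\times M$ is bounded on $\{\mathrm d\leqslant2R+2\}$ by a constant $C'>0$. Hence $|\phi''|\leqslant2C'\tau^2$. Nonexpansiveness gives $\phi(1)\leqslant\phi(0)$, so Taylor's formula yields

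$$\langle A(y),\exp_y^{-1}z\rangle+\langle A(z),\exp_z^{-1}y\rangle=\phi'(0)\leqslant C'\tau^2.$$

By (1.2), $\tau\leqslant CC'\tau^2$. The theorem follows with $\tau_0=\min\{1,1/(CC')\}$. □
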